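\documentclass[a4paper, 10pt]{amsart}

\usepackage{amsmath, amssymb, mathtools, enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Let}{\coloneqq}
\newcommand{\indic}[1]{\boldsymbol{1}_{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{L}}
\newcommand{\Amb}{\mathcal{N}}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\secref}[1]{\S\ref{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
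\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}
\newtheorem{assumption}[equation]{Assumption}

\allowdisplaybreaks

\title[Control up to a Hitting Time with Imperfect Observations]{Control up to a Hitting Time with Imperfect Observations: A Sharp Sensor Condition for Strongly Feller Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize an expected nonnegative discounted cost up to a hitting time for a Markov control process whose state is seen only through a sensor. For perfectly observed strongly Feller models it is known that the value function is the minimal solution of the optimality equation and that a stationary policy is optimal. We determine exactly which action-independent sensors preserve these conclusions for all such models. For every prior, conditional expectation given the observation must be a compact operator from $L^\infty$ to $L^1$, once the observations that reveal the state are discarded. Sufficiency needs only inf-compactness of the cost and setwise lower semicontinuity of the transition law, both in the action alone. We also obtain the exact condition for transition laws dominated by a given measure. For Lebesgue transition densities, a bounded target and a surjective linear output with additive noise, it says that the Fourier transform of the noise vanishes at infinity or the observation is perfect.
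\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

Steering a Markov control process into a target set at least expected cost is a classical problem of dynamic programming; see~\cite{Ber} and its references. Chatterjee, Cinquemani, Chaloulos and Lygeros~\cite{CCCL} treated the discounted version on Borel spaces, with a target that need not be absorbing. Their main theorem assumes compact action sets, a nonnegative, lower semicontinuous and inf-compact cost, and a strongly Feller transition law. It asserts that the value function is the minimal measurable solution of the optimality equation, and that a deterministic stationary policy is optimal. The general theory of total costs~\cite{Sch, BS} gives the same conclusions under other hypotheses. In particular, Feinberg and Kasyanov~\cite{FK} need only inf-compactness of the cost and setwise continuity of the transition law in the action. In these theorems the controller sees the state exactly.

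The purpose of~\cite{CCCL} was to design recovery strategies for model-predictive control, which return a system to its safe set after a constraint has been violated. Such a strategy will often have to work with noisy, quantized or intermittent measurements. One can then take the conditional law of the state, the \emph{belief}, as a new state~\cite{Rhe, Yus}. However, the belief process need not be setwise continuous in the action~\cite{SYL}, so the theorems of~\cite{CCCL, FK} cannot simply be applied to it. The standard existence theory establishes weak continuity of the belief process instead. Feinberg, Kasyanov and Zgurovsky~\cite{FKZ16} do this for a weakly continuous transition law and a sensor that is continuous in total variation; they also give a criterion in terms of the filter itself. Kara, Saldi and Y\"uksel~\cite{KSY} do it for a transition law that is continuous in total variation and any action-independent sensor. The semi-uniform Feller condition of~\cite{FKZ22} unifies these two cases; see~\cite{KY24} for a survey. It requires continuity in the state, and it makes the law of the next observation continuous in total variation. Even for a perfectly observed state, therefore, it asks for more than the strong Feller property.

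Under the strong Feller property alone there is a real obstruction. Kara and Y\"uksel~\cite{KY19}, building on~\cite{YL}, exhibit a sensor for which the least mean-square estimation error is discontinuous under setwise convergence of priors. Rapid oscillations of a prior density can carry information that is lost in the limit. This raises the question of which sensors are compatible with the theorem of~\cite{CCCL}.

We answer this question here. Call a sensor \emph{regular} at a prior if it averages out such oscillations, except on those observations that identify the state (Definition~\ref{d:reg}). Theorem~\ref{t:main} proves both conclusions of~\cite{CCCL}, and convergence of value iteration, for sensors that are regular at the predicted laws of the state. The cost is nonnegative and inf-compact in the action, and the transition law outside the target is setwise lower semicontinuous in the action. The sensor may depend on the action, continuously in total variation. No continuity in the state is required. Theorem~\ref{t:sharp} is the converse: for every action-independent sensor that fails to be regular at some prior, there is a discounted model with compact actions, a bounded continuous cost and a strongly Feller transition law in which no policy is optimal from any initial law.

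The perfect sensor is regular, so Theorem~\ref{t:main} contains the main theorem of~\cite{CCCL}, as well as its version under the hypotheses of~\cite{FK}. In that special case the gain over~\cite{FK} is small, namely one-sided in place of two-sided continuity. The contribution is the removal of perfect observation, together with the exact limit to which it can be removed; we know of no earlier result of this kind. The theorems of~\cite{FKZ16, KSY, FKZ22} are complementary to ours. They cover some transition laws that are only weakly continuous, and some irregular sensors, at the price of their continuity assumptions.

The model is set up in~\secref{s:prelims}, and the two theorems are stated and proved in~\secref{s:main}. Classes of regular sensors are given in~\secref{s:sensors}, and~\secref{s:rh} carries the rolling-horizon bound of~\cite{CCCL} over to our setting. Linear outputs with additive noise are classified in~\secref{s:appl}, and~\secref{s:future} lists some open questions.

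\section{Preliminaries}
\label{s:prelims}

A Borel space is a Borel subset of a Polish space. All sets, functions and kernels are taken to be Borel measurable, and $0\cdot\infty \Let 0$. For a measure $m$ and a function $g$ we write $m(g) \Let \int g\,\dd m$, and $gm$ for the measure with density $g$ relative to $m$. The total variation measure of $\sigma$ is $|\sigma|$, and its total mass is $\|\sigma\|$. A function with values in $[0,\infty]$ is \emph{inf-compact} if its sublevel sets at all finite levels are compact. Such a function is lower semicontinuous (l.s.c.) and attains its infimum.

\begin{defn}
\label{d:model}
A \emph{model} consists of nonempty Borel spaces $X$, $A$ and $Y$ of states, actions and observations, a target $K\subseteq X$ with $S \Let X\smallsetminus K$ nonempty, a stochastic kernel $Q$ on $X$ given $X\times A$, a stochastic kernel $G_a(\dd y|x)$ on $Y$ given $X\times A$, and a cost $c:S\times A\to[0,\infty]$. A \emph{sensor} is a stochastic kernel on $Y$ given $X$, so each $G_a$ is a sensor. The kernel $Q$ is \emph{strongly Feller} if $(x,a)\mapsto\int g(x')\,Q(\dd x'|x,a)$ is continuous for every bounded $g$.
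\end{defn}

A constraint $a\in A(x)$ is expressed by setting $c(x,a)=\infty$ for $a\notin A(x)$.

Let $\M$ be the set of finite measures on $S$, and let $Z\subseteq\M$ be the Borel space of probability measures. The initial state $x_0$ has a known law $z\in Z$. At time $t$ the controller knows $\eta_t \Let (a_0,y_1,\ldots,a_{t-1},y_t)$. A \emph{policy} $\pi=(\pi_t)_{t\ge0}$ is a sequence of stochastic kernels $\pi_t(\dd a|z,\eta_t)$, and $\Pi$ is the set of all policies. Given the past, one draws in turn
\[
a_t\sim\pi_t(\cdot|z,\eta_t),\qquad x_{t+1}\sim Q(\cdot|x_t,a_t),\qquad y_{t+1}\sim G_{a_t}(\cdot|x_{t+1}).
\]
The resulting probability and expectation are $\PP^\pi_z$ and $\EE^\pi_z$.

For $m\in\M$, $a\in A$ and a sensor $G$, define measures on $S$ and on $S\times Y$ by
\[
mP_a(B) \Let \int_S Q(B|x,a)\,m(\dd x),\qquad (m\otimes G)(\dd x,\dd y) \Let m(\dd x)\,G(\dd y|x),
\]
and let $mG$ be the $Y$-marginal of $m\otimes G$. We call $mP_a$ a \emph{predicted law}; it omits the mass that enters $K$. The same notation is used for signed and complex $m$.

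A finite measure $J$ on $S\times Y$ with $Y$-marginal $\lambda$ disintegrates as $J(\dd x,\dd y)=\lambda(\dd y)\rho_y(\dd x)$ with $\rho_y\in Z$. We call $\rho$ the \emph{posterior} of $J$. Every function $U:Z\to[0,\infty]$ is extended to $\M$ by $U(rz) \Let rU(z)$, $r\ge0$, and we put
\[
U[J] \Let \int_Y U(\rho_y)\,\lambda(\dd y).
\]
If $h\ge0$ is a bounded function on $S\times Y$, then $hJ$ has $Y$-marginal $\rho_y(h(\cdot,y))\lambda(\dd y)$, and its posterior is proportional to $h(\cdot,y)\rho_y$. Hence
\begin{equation}
\label{e:bayes}
U[hJ]=\int_Y U\bigl(h(\cdot,y)\rho_y\bigr)\,\lambda(\dd y).
\end{equation}

Disintegrations can be chosen measurably in a parameter~\cite[Proposition~7.27]{BS}. So there is a measurable map $F:Z\times A\times Y\to Z$ such that $F(z,a,\cdot)$ is a posterior of $zP_a\otimes G_a$ for all $(z,a)$. The \emph{beliefs} are $z_0 \Let z$ and $z_{t+1} \Let F(z_t,a_t,y_{t+1})$. A \emph{selector} is a measurable map $f:Z\to A$, and $f^\infty$ is the deterministic stationary policy $a_t=f(z_t)$.

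\section{Expected Discounted Cost with Imperfect Observations}
\label{s:main}

Fix $\alpha\in\;]0,1]$, let $\tau \Let \inf\{t\ge0\mid x_t\in K\}$, and put
\[
V(\pi,z) \Let \EE^\pi_z\Biggl[\sum_{t=0}^{\tau-1}\alpha^tc(x_t,a_t)\Biggr],\qquad V^\star(z) \Let \inf_{\pi\in\Pi}V(\pi,z).
\]
A policy is \emph{optimal from $z$} if it attains this infimum, and \emph{optimal} if it does so for every $z\in Z$. We do not assume that the controller is told when the target is reached.

For $U:Z\to[0,\infty]$, $m\in\M$ and $a\in A$ let
\[
T'U(m,a) \Let \int_S c(x,a)\,m(\dd x)+\alpha\,U[mP_a\otimes G_a].
\]
This is positively homogeneous in $m$, and it is measurable on $Z\times A$ because $F$ is. Put $TU(z) \Let \inf_{a\in A}T'U(z,a)$ and $T_fU(z) \Let T'U(z,f(z))$. The \emph{optimality equation} is $U=TU$, that is,
\begin{equation}
\label{e:dcoe}
U(z)=\inf_{a\in A}\biggl[\int_S c(x,a)\,z(\dd x)+\alpha\int_Y U\bigl(F(z,a,y)\bigr)\,(zP_aG_a)(\dd y)\biggr]\qquad\forall z\in Z.
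\end{equation}
The \emph{value iteration functions} are $v_0 \Let 0$ and $v_{n+1} \Let Tv_n$.

\begin{defn}
\label{d:reg}
Let $m\in\M$. A uniformly bounded sequence $(g_n)$ of real functions on $S$ is \emph{$m$-null} if $\int_Bg_n\,\dd m\to0$ for every $B\subseteq S$. Let $G$ be a sensor and $\rho$ the posterior of $m\otimes G$. The set of \emph{ambiguous} observations is
\[
\Amb \Let \{y\in Y\mid \rho_y\text{ is not a point mass}\}.
\]
We say that $G$ is \emph{$m$-regular} if
\[
\int_{\Amb}|\rho_y(g_n)|\,(mG)(\dd y)\longrightarrow0\qquad\text{for every $m$-null sequence }(g_n).
\]
\end{defn}

The $m$-null sequences are those that tend to $0$ weak$^*$ in $L^\infty(m)$, and they remain $m$-null when multiplied by a bounded function. The operator $g\mapsto\indic{\Amb}(y)\rho_y(g)$ from $L^\infty(m)$ to $L^1(mG)$ is weak$^*$-to-weak continuous, and bounded sequences in $L^\infty(m)$ have weak$^*$ convergent subsequences. So regularity says precisely that this operator is compact. Since $y\mapsto\rho_y(g)$ is the density of $(gm)G$ relative to $mG$, we also have
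\begin{equation}
\label{e:tv}
\int_E|\rho_y(g)|\,(mG)(\dd y)=|(gm)G|(E),\qquad E\subseteq Y.
\end{equation}

\begin{assumption}
\label{a:key}
\leavevmode
\begin{enumerate}[label=(\roman*), leftmargin=*, widest=iii]
\item For every $x\in S$ the function $c(x,\cdot)$ is inf-compact.
\item For all $x\in S$, $B\subseteq S$ and $r<\infty$, the function $Q(B|x,\cdot)$ is l.s.c.\ on the set $\{a\mid c(x,a)\le r\}$.
\item For every $x\in S$ the map $a\mapsto G_a(\cdot|x)$ is continuous in total variation.
\item For all $z\in Z$ and $a\in A$ the sensor $G_a$ is $zP_a$-regular.
\end{enumerate}
\end{assumption}

Condition (iii) holds trivially if the sensor does not depend on the action. Our two main results follow; their proofs occupy the rest of this section.

\begin{theorem}
\label{t:main}
Let Assumption~{\rm\ref{a:key}} hold and let $\alpha\in\;]0,1]$.
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*, widest=ii]
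\item The function $V^\star$ is measurable, it is the minimal measurable solution $Z\to[0,\infty]$ of~\eqref{e:dcoe}, and $v_n\uparrow V^\star$.
\item There is a selector $f_\star$ with $V^\star=T_{f_\star}V^\star$. A policy $f^\infty$ is optimal if and only if $V^\star=T_fV^\star$. In particular, $f_\star^\infty$ is optimal.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{t:sharp}
Fix $X$, $K$, $Y$, a sensor $G$, a probability measure $\mu$ on $X$, and $\alpha\in\;]0,1]$ with $\alpha\mu(S)<1$. Let $\mu_S$ be the restriction of $\mu$ to $S$. Consider all models in which $G_a=G$ and $Q(\cdot|x,a)\ll\mu$ for all $(x,a)$. The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item The sensor $G$ is $\mu_S$-regular.
\item The conclusions of Theorem~{\rm\ref{t:main}} hold for every such model that satisfies Assumption~{\rm\ref{a:key}(i)} and {\rm(ii)}.
\item In every such model with compact $A$, bounded continuous $c$ and strongly Feller $Q$, some policy is optimal from some $z\in Z$.
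\end{enumerate}
\end{theorem}

Every strongly Feller kernel is dominated by some $\mu$: take $\sum_{i\ge1}2^{-i}Q(\cdot|x_i,a_i)$ with $(x_i,a_i)$ dense in $X\times A$. If no dominating measure is prescribed, the two theorems give the following.

\begin{corollary}
\label{c:all}
Fix $X$, $K$, $Y$, a sensor $G$ and $\alpha\in\;]0,1[$, and consider the models with $G_a=G$ for all $a$. If $G$ is $m$-regular for every $m\in\M$, then the conclusions of Theorem~{\rm\ref{t:main}} hold whenever Assumption~{\rm\ref{a:key}(i)} and {\rm(ii)} do. Otherwise there is a model with compact $A$, bounded continuous $c$ and strongly Feller $Q$ in which no policy is optimal from any $z\in Z$.
\end{corollary}

\begin{remark}
\label{r:perfect}
To recover the theorem of~\cite{CCCL}, take a model of that paper, with action sets $A(x)$ and a measurable choice $f_0(x)\in A(x)$. For $a\notin A(x)$ put $c(x,a) \Let \infty$ and $Q(\cdot|x,a) \Let Q(\cdot|x,f_0(x))$. Let $Y=X$ and $G_a(\cdot|x)=\delta_x$. Almost no observation is ambiguous, so Assumption~\ref{a:key} holds. Moreover,
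\[
T'U(\delta_x,a)=c(x,a)+\alpha\int_SU(\delta_{x'})\,Q(\dd x'|x,a),
\]
so on point masses~\eqref{e:dcoe} is the optimality equation of~\cite{CCCL}. Every nonnegative solution of the latter dominates $v_n(\delta_x)$ for all $n$, hence also $V^\star(\delta_x)$. An optimal feedback is $f_\star(\delta_x)$ where $V^\star(\delta_x)<\infty$, and $f_0(x)$ elsewhere.
\end{remark}

\subsection*{Proof of Theorem~\ref{t:main}}

We make no attempt to prove that the belief process is continuous. Instead we find a class of functions, defined by a one-sided setwise continuity property, that is invariant under $T$. The first two lemmas are standard; compare~\cite{FK} and~\cite[Chapter~10]{BS}.

\begin{lemma}
\label{l:select}
Let $u:Z\times A\to[0,\infty]$ be measurable, with $u(z,\cdot)$ inf-compact for every $z$. Then $u^\star(z) \Let \min_au(z,a)$ is measurable and is attained by a selector. If $u_n\uparrow u$ and each $u_n$ has the same properties, then $u_n^\star\uparrow u^\star$.
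\end{lemma}

\begin{proof}
By the Arsenin--Kunugui theorem~\cite[Theorem~18.18]{Kec}, a Borel subset of $Z\times A$ with compact sections has a Borel projection on $Z$ and contains the graph of a Borel map defined on that projection. The set $\{u^\star\le r\}$ is the projection of $\{u\le r\}$, so $u^\star$ is measurable. Apply the theorem again to $\{(z,a)\mid u(z,a)=u^\star(z)<\infty\}$, and use a fixed action where $u^\star=\infty$. Finally, if $r \Let \lim_nu_n^\star(z)$ is finite, the nonempty compact sets $\{u_n(z,\cdot)\le r\}$ decrease. They have a common point, so $u^\star(z)\le r$.
\end{proof}

\begin{lemma}
\label{l:filter}
In any model, for all $\pi\in\Pi$, $z\in Z$, $t\ge0$ and $U:Z\to[0,\infty]$,
\begin{align}
\EE^\pi_z\bigl[\indic{\{t<\tau\}}c(x_t,a_t)\bigr]&=\EE^\pi_z\bigl[\indic{\{t<\tau\}}z_t\bigl(c(\cdot,a_t)\bigr)\bigr],\label{e:f1}\\
\EE^\pi_z\bigl[\indic{\{t+1<\tau\}}U(z_{t+1})\bigr]&=\EE^\pi_z\bigl[\indic{\{t<\tau\}}U[z_tP_{a_t}\otimes G_{a_t}]\bigr].\label{e:f2}
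\end{align}
For every selector $f$, the function $V(f^\infty,\cdot)$ is a measurable fixed point of $T_f$, and $V(f^\infty,\cdot)\le U$ whenever $T_fU\le U$.
\end{lemma}

\begin{proof}
We claim that for all $\Psi\ge0$,
\begin{equation}
\label{e:f3}
\EE^\pi_z\bigl[\indic{\{t<\tau\}}\Psi(\eta_t,a_t,x_t)\bigr]=\EE^\pi_z\Bigl[\indic{\{t<\tau\}}\int_S\Psi(\eta_t,a_t,x)\,z_t(\dd x)\Bigr].
\end{equation}
For $t=0$ this holds because $x_0\in S$ is independent of $a_0$. Suppose that it holds for $t$, and let $\Phi\ge0$. Integrating out $(x_{t+1},y_{t+1})$ and then using~\eqref{e:f3}, we get
\begin{multline}
\label{e:f4}
\EE^\pi_z\bigl[\indic{\{t+1<\tau\}}\Phi(\eta_{t+1},x_{t+1})\bigr]\\
=\EE^\pi_z\Bigl[\indic{\{t<\tau\}}\int\Phi\bigl((\eta_t,a_t,y),x\bigr)\,(z_tP_{a_t}\otimes G_{a_t})(\dd x,\dd y)\Bigr].
\end{multline}
By the definition of $F$, the right-hand side is unchanged if $\Phi$ is replaced by $\int\Phi(\eta_{t+1},x)\,z_{t+1}(\dd x)$, which is a function of $\eta_{t+1}$ alone. So the left-hand side is unchanged too. The choice $\Phi(\eta,x)=\int\Psi(\eta,a,x)\,\pi_{t+1}(\dd a|z,\eta)$ now gives~\eqref{e:f3} for $t+1$. Equations~\eqref{e:f1} and~\eqref{e:f2} are special cases of~\eqref{e:f3} and~\eqref{e:f4}. Together they give
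\begin{equation}
\label{e:step}
\EE^\pi_z\bigl[\indic{\{t<\tau\}}T'U(z_t,a_t)\bigr]=\EE^\pi_z\bigl[\indic{\{t<\tau\}}c(x_t,a_t)\bigr]+\alpha\,\EE^\pi_z\bigl[\indic{\{t+1<\tau\}}U(z_{t+1})\bigr].
\end{equation}
Take $\pi=f^\infty$ and $U=T_f^{n-t-1}0$ for $t=0,\ldots,n-1$. This shows that $T_f^n0$ is the expected cost of the first $n$ stages, so $T_f^n0\uparrow V(f^\infty,\cdot)$. The last assertions follow from monotone convergence and the monotonicity of $T_f$.
\end{proof}

\begin{defn}
For finite measures on a Borel space we write $m_n\lto m$ if $\sup_n\|m_n\|<\infty$ and $m(B)\le\liminf_nm_n(B)$ for every Borel set $B$. Let $\Cl$ be the class of measurable functions $U:Z\to[0,\infty]$ such that
\[
U(m)\le\liminf_{n\to\infty}U(m_n)\qquad\text{whenever }m_n\lto m\text{ in }\M.
\]
\end{defn}

The relation $\lto$ passes to subsequences. The class $\Cl$ contains $0$ and is closed under increasing limits. Constant sequences show that every $U\in\Cl$ is nondecreasing on $\M$. By~\eqref{e:bayes} with $h\le1$, it follows that $U[J']\le U[J]$ whenever $J'\le J$.

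Part (a) of the next lemma is Fatou's lemma for varying measures, as in~\cite{Ser}. Part (b) is a variant of the biting lemma~\cite{BC}.

\begin{lemma}
\label{l:minor}
Let $m_n\lto m$.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item For functions $g_n$ with values in $[0,\infty]$ we have $m(\liminf_ng_n)\le\liminf_nm_n(g_n)$.
\item After passing to a subsequence, there are functions $k_n^j$ and $k^j$ with values in $[0,2^j]$, for $j\in\N$, such that $k_n^jm\le m_n$, each sequence $(k_n^j-k^j)_n$ is $m$-null, and $\lim_jk^j\ge1$ $m$-a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequality $m(g)\le\liminf_nm_n(g)$ holds for simple $g\ge0$, hence for all $g\ge0$. Apply it to $g=\inf_{n\ge i}g_n$ and let $i\to\infty$.

(b) Let $p_n$ be the density of the part of $m_n$ that is absolutely continuous relative to $m$. The singular parts are all carried by one $m$-null set, so $p_nm\lto m$. Put $k_n^j \Let p_n\wedge2^j$. Since $L^1(m)$ is separable, a diagonal argument gives a subsequence along which $k_n^j$ has a weak$^*$ limit $k^j$ for every $j$. These limits increase $m$-a.e.\ to a function $k$.

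Fix a set $E$, and choose $n_1<n_2<\cdots$ with $\int_Ek^j_{n_j}\,\dd m\le\int_Ek\,\dd m+1/j$. Put $E_i \Let E\cap\bigcap_{j\ge i}\{p_{n_j}\le2^j\}$. Markov's inequality gives $m(p_{n_j}>2^j)\le2^{-j}\sup_n\|m_n\|$, so $m(E_i)\to m(E)$. On the other hand,
\[
m(E_i)\le\liminf_j\int_{E_i}p_{n_j}\,\dd m\le\liminf_j\int_Ek^j_{n_j}\,\dd m\le\int_Ek\,\dd m.
\]
Thus $m(E)\le\int_Ek\,\dd m$ for every $E$, and $k\ge1$ $m$-a.e.
\end{proof}

The following lemma is the only step that uses the definition of regularity.

\begin{lemma}
\label{l:key}
Let Assumption~{\rm\ref{a:key}(iii)} hold, and let $U\in\Cl$, $m_n\lto m$ in $\M$, and $a_n\to a$. If $G_a$ is $m$-regular, then
\[
U[m\otimes G_a]\le\liminf_{n\to\infty}U[m_n\otimes G_{a_n}].
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the lower limit. Pass to a subsequence along which it is a limit, and then to one as in Lemma~\ref{l:minor}(b). Put $J \Let m\otimes G_a$ and $\lambda \Let mG_a$, and let $\rho$ and $\Amb$ be the posterior and the ambiguous set of $J$.

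By Assumption~\ref{a:key}(iii) and dominated convergence, $\|m\otimes G_{a_n}-J\|\to0$. The largest measure below both $J$ and $m\otimes G_{a_n}$ is therefore $r_nJ$, where $0\le r_n\le1$ and $r_n\to1$ in $L^1(J)$. Fix $j$ and put $h_n(x,y) \Let k_n^j(x)r_n(x,y)$. Then
\begin{equation}
\label{e:close}
\int|h_n-k_n^j|\,\dd J\longrightarrow0.
\end{equation}
Also $h_nJ\le(k_n^jm)\otimes G_{a_n}\le m_n\otimes G_{a_n}$. Monotonicity and~\eqref{e:bayes} give
\begin{equation}
\label{e:lower}
U[m_n\otimes G_{a_n}]\ge\int_YU\bigl(h_n(\cdot,y)\rho_y\bigr)\,\lambda(\dd y).
\end{equation}
We treat the integrals over $Y\smallsetminus\Amb$ and over $\Amb$ separately.

\emph{Observations that reveal the state.} If $\rho_y$ is a point mass, then $U(g\rho_y)=\rho_y(g)U(\rho_y)$ for bounded $g\ge0$. So the integral over $Y\smallsetminus\Amb$ equals the integral of the fixed function $\indic{Y\smallsetminus\Amb}(y)U(\rho_y)$ against $h_nJ$. For $D\subseteq S\times Y$ with sections $D_x$,
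\[
\int_D(k_n^j-k^j)\,\dd J=\int_S(k_n^j-k^j)(x)\,G_a(D_x|x)\,m(\dd x)\longrightarrow0.
\]
With~\eqref{e:close} this shows that $h_nJ\lto k^jJ$. Lemma~\ref{l:minor}(a) gives
\begin{equation}
\label{e:reveal}
\liminf_n\int_{Y\smallsetminus\Amb}U\bigl(h_n(\cdot,y)\rho_y\bigr)\,\lambda(\dd y)\ge\int_{Y\smallsetminus\Amb}U(k^j\rho_y)\,\lambda(\dd y).
\end{equation}

\emph{Ambiguous observations.} For $B\subseteq S$ put
\[
\Delta_n(B,y) \Let \int_B\bigl(h_n(x,y)-k^j(x)\bigr)\,\rho_y(\dd x).
\]
The sequence $\bigl(\indic{B}(k_n^j-k^j)\bigr)_n$ is $m$-null. By regularity and~\eqref{e:close}, $\int_{\Amb}|\Delta_n(B,y)|\,\lambda(\dd y)\to0$. Fix a countable algebra that generates the Borel sets of $S$. Along a further subsequence, which may depend on $j$, for $\lambda$-a.e.\ $y\in\Amb$ we have $\Delta_n(B,y)\to0$ for all $B$ in this algebra. For such $y$ the convergence extends to every Borel set $B$, because $|h_n-k^j|\le2^j$ and $B$ can be approximated in $\rho_y$-measure by sets of the algebra. Hence $h_n(\cdot,y)\rho_y\lto k^j\rho_y$. Since $U\in\Cl$, Fatou's lemma shows that along this subsequence~\eqref{e:reveal} also holds with $\Amb$ in place of $Y\smallsetminus\Amb$.

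Adding the two estimates in~\eqref{e:lower}, we obtain for every $j$
\[
\ell\ge\int_YU(k^j\rho_y)\,\lambda(\dd y)\ge\int_YU\bigl((k^j\wedge1)\rho_y\bigr)\,\lambda(\dd y).
\]
Now $k^j\wedge1\to1$ $m$-a.e., and $m=\int\rho_y\,\lambda(\dd y)$. So $(k^j\wedge1)\rho_y\lto\rho_y$ as $j\to\infty$, for $\lambda$-a.e.\ $y$. One more application of Fatou's lemma yields $\ell\ge U[J]$.
\end{proof}

\begin{lemma}
\label{l:invariant}
Let Assumption~{\rm\ref{a:key}} hold and let $U\in\Cl$. Then $T'U(z,\cdot)$ is inf-compact for every $z\in Z$, we have $TU\in\Cl$, and $TU=T_fU$ for some selector $f$.
\end{lemma}

\begin{proof}
We first prove the following claim. \emph{If $m_n\lto m\neq0$, $a_n\in A$ and $\ell \Let \liminf_nT'U(m_n,a_n)<\infty$, then $(a_n)$ has an accumulation point $a$ with $T'U(m,a)\le\ell$.}

We may assume that $T'U(m_n,a_n)$ tends to $\ell$ and is bounded by $r<\infty$. Then $m_n(c(\cdot,a_n))\le r$. By Lemma~\ref{l:minor}(a), $\liminf_nc(x,a_n)$ is finite for $m$-a.e.\ $x$, hence for at least one $x$. By Assumption~\ref{a:key}(i) we may therefore assume that $a_n\to a$. Lemma~\ref{l:minor}(a) also gives
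\begin{equation}
\label{e:cost}
m\bigl(c(\cdot,a)\bigr)\le\liminf_nm_n\bigl(c(\cdot,a_n)\bigr).
\end{equation}
For $\varepsilon>0$, $x\in S$ and $B\subseteq S$, the function $Q(B|x,\cdot)+\varepsilon c(x,\cdot)$ is l.s.c.\ on all of $A$. Indeed, a convergent sequence along which it is bounded lies, with its limit, in a sublevel set of $c(x,\cdot)$, and both terms are l.s.c.\ there. Lemma~\ref{l:minor}(a) now gives
\[
mP_a(B)\le\liminf_nm_nP_{a_n}(B)+\varepsilon r.
\]
As $\varepsilon$ is arbitrary, $m_nP_{a_n}\lto mP_a$. Regularity is unaffected by scaling the measure, so $G_a$ is $mP_a$-regular. Lemma~\ref{l:key} and~\eqref{e:cost} give $T'U(m,a)\le\ell$, which proves the claim.

With $m_n=m=z$, the claim says that the sublevel sets of $T'U(z,\cdot)$ are compact. By Lemma~\ref{l:select}, $TU$ is measurable and is attained by a selector. By homogeneity, $TU(m)=\min_aT'U(m,a)$ for all $m\in\M$. If $m_n\lto m\ne0$, apply the claim to minimizers $a_n$ to obtain $TU(m)\le\liminf_nTU(m_n)$. For $m=0$ this inequality is trivial.
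\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{t:main}}]
By Lemma~\ref{l:invariant}, each $v_n$ belongs to $\Cl$. Since $T$ is monotone and $v_1\ge v_0$, the $v_n$ increase to some $v\in\Cl$. Monotone convergence gives $T'v_n\uparrow T'v$. By Lemmas~\ref{l:select} and~\ref{l:invariant}, $v=Tv=T_{f_\star}v$ for a selector $f_\star$. Lemma~\ref{l:filter} then gives $V(f_\star^\infty,\cdot)\le v$.

Let $\pi\in\Pi$. We have $v_{n-t}(z_t)\le T'v_{n-t-1}(z_t,a_t)$ for $t<n$. Using~\eqref{e:step} for $t=0,\ldots,n-1$, we find
\[
v_n(z)\le\sum_{t=0}^{n-1}\alpha^t\,\EE^\pi_z\bigl[\indic{\{t<\tau\}}c(x_t,a_t)\bigr]\le V(\pi,z).
\]
Therefore $v\le V^\star\le V(f_\star^\infty,\cdot)\le v$, and these three functions coincide. If $U\ge0$ is a measurable solution of~\eqref{e:dcoe}, then $U\ge v_n$ for all $n$ by induction, so $U\ge V^\star$. This proves (i) and the existence of $f_\star$.

If $V^\star=T_fV^\star$, then $V(f^\infty,\cdot)\le V^\star$ by Lemma~\ref{l:filter}, so $f^\infty$ is optimal. If $f^\infty$ is optimal, the same lemma shows that $V^\star=V(f^\infty,\cdot)$ is a fixed point of $T_f$.
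\end{proof}

\subsection*{Proof of Theorem~\ref{t:sharp}}

We need two more lemmas.

\begin{lemma}
\label{l:hered}
Let $m,m'\in\M$ with $m'\ll m$. Every $m$-regular sensor is $m'$-regular.
\end{lemma}

\begin{proof}
Let $m'=pm$, and let $\rho$ and $\Amb$ belong to $m\otimes G$. The posterior of $m'\otimes G$ is proportional to $p\rho_y$, so its ambiguous set lies in $\Amb$ up to an $m'G$-null set. Let $(g_n)$ be $m'$-null with $|g_n|\le1$. For each $j$ the sequence $(g_np\indic{\{p\le j\}})_n$ is $m$-null, and
\[
|(g_nm')G|(\Amb)\le\bigl|(g_np\indic{\{p\le j\}}m)G\bigr|(\Amb)+m'(p>j).
\]
Let $n\to\infty$, then $j\to\infty$, and use~\eqref{e:tv}.
\end{proof}

For a sensor $G$, a function $\varphi:S\to[0,1]$ and $m\in\M$, let
\[
e_\varphi(m) \Let \min_{d:Y\to\R}\int\bigl(\varphi(x)-d(y)\bigr)^2\,(m\otimes G)(\dd x,\dd y).
\]
The minimum is attained by the posterior mean of $\varphi$. The next lemma shows that the discontinuity found in~\cite{KY19} for one particular sensor occurs for every irregular sensor.

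\begin{lemma}
\label{l:gap}
Suppose that $G$ is not $m$-regular. Then there are a continuous $\varphi:S\to[0,1]$ and an $m$-null sequence $(g_n)$, with $|g_n|\le1$ and $m(g_n)=0$, such that $e_\varphi\bigl((1+g_n)m\bigr)$ converges to a limit $\ell<e_\varphi(m)$.
\end{lemma}

\begin{proof}
Put $J \Let m\otimes G$ and $\lambda \Let mG$. Let $\rho$ be the posterior of $J$, and write $\cov_y(g,\varphi) \Let \rho_y(g\varphi)-\rho_y(g)\rho_y(\varphi)$. Expanding the covariances verifies the identity
\begin{equation}
\label{e:cov}
\rho_y(g)\cov_y(\varphi,\varphi)=\cov_y(g\varphi,\varphi)+\rho_y(\varphi)\cov_y(g,\varphi)-\cov_y(g,\varphi^2).
\end{equation}

Suppose that $\cov_y(g_n,\varphi)\to0$ in $L^2(\lambda)$ for every $m$-null sequence $(g_n)$ and every continuous $\varphi:S\to[0,1]$. Since $(g_n\varphi)$ is also $m$-null, \eqref{e:cov} gives $\rho_y(g_n)\cov_y(\varphi,\varphi)\to0$ in $L^2(\lambda)$. Choose countably many continuous $\varphi_i:S\to[0,1]$ that separate the points of $S$. A probability measure under which each $\varphi_i$ is a.s.\ constant is a point mass. So $\Amb$ is the union of the sets $\{y\mid\cov_y(\varphi_i,\varphi_i)>1/j\}$, $i,j\in\N$. On each of them $\rho_y(g_n)\to0$ in $\lambda$-measure. Being uniformly bounded, $\rho_y(g_n)$ then tends to $0$ in $L^1(\Amb,\lambda)$. This makes $G$ $m$-regular, a contradiction.

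Hence there are $\varphi$ and $(g_n)$ for which $\kappa_n(y) \Let \cov_y(g_n,\varphi)$ does not tend to $0$ in $L^2(\lambda)$. Subtracting from $g_n$ the constant $m(g_n)/m(S)$, which tends to $0$, leaves $\kappa_n$ unchanged. After rescaling and passing to a subsequence, we may assume that $m(g_n)=0$, $|g_n|\le1$ and $\lambda(\kappa_n^2)\ge2\delta>0$.

Put $\psi(x,y) \Let \varphi(x)-\rho_y(\varphi)$. Then $J(\psi^2)=e_\varphi(m)$ and $\rho_y\bigl((1+g_n)\psi(\cdot,y)\bigr)=\kappa_n(y)$. The estimate $d(y)=\rho_y(\varphi)+\kappa_n(y)/2$ and the bound $1+g_n\le2$ give
\[
e_\varphi\bigl((1+g_n)m\bigr)\le\int(1+g_n)\Bigl(\psi-\frac{\kappa_n}{2}\Bigr)^2\dd J\le e_\varphi(m)+\int g_n\psi^2\,\dd J-\frac12\lambda(\kappa_n^2).
\]
The middle term on the right is the $m$-integral of $g_n$ times a fixed bounded function of $x$, so it tends to $0$. The upper limit of the left-hand side is thus at most $e_\varphi(m)-\delta$. Pass to a convergent subsequence.
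\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{t:sharp}}]
Every predicted law is absolutely continuous relative to $\mu_S$. So (a) implies (b) by Lemma~\ref{l:hered} and Theorem~\ref{t:main}. The models in (c) satisfy Assumption~\ref{a:key}(i) and (ii), so (b) implies (c).

Suppose that (a) fails. Take $\varphi$, $(g_n)$ and $\ell$ from Lemma~\ref{l:gap} with $m=\mu_S$. Extend $g_n$ by $0$ on $K$, and put $g_\infty \Let 0$. Let $I \Let \N\cup\{\infty\}$ be the one-point compactification of $\N$, and set
\[
e_n \Let e_\varphi\bigl((1+g_n)\mu_S\bigr)\quad(n\in I),\qquad b_n \Let \frac1n+\alpha|e_n-\ell|\quad(n\in\N),\qquad b_\infty \Let 0.
\]
Define a model with $A \Let I\times[0,1]$ by
\[
Q\bigl(\cdot\,\big|\,x,(n,d)\bigr) \Let (1+g_n)\mu,\qquad c\bigl(x,(n,d)\bigr) \Let b_n+\bigl(\varphi(x)-d\bigr)^2.
\]
The controller thus chooses the law of the next state and an estimate of $\varphi$ at the present one. The space $A$ is compact, $c$ is bounded and continuous, and $Q$ is strongly Feller because $(g_n)$ is $\mu_S$-null. With $s \Let \mu(S)$, we have $\PP^\pi_z(t<\tau)=s^t$ for every policy.

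Put $\theta_n \Let b_n+\alpha e_n$. Then $\theta_n\to\alpha\ell$ as $n\to\infty$ in $\N$, while $\theta_n>\alpha\ell$ for every $n\in I$. For finite $n$ the inequality follows from the choice of $b_n$, and for $n=\infty$ from $e_\infty>\ell$.

Let $D(z)$ be the variance of $\varphi$ under $z$. Then $z\bigl(c(\cdot,(n,d))\bigr)\ge b_n+D(z)$, with equality for $d=z(\varphi)$, and $D[zP_{(n,d)}\otimes G]=e_n$. Write $a_t=(n_t,d_t)$. By~\eqref{e:f1} and~\eqref{e:f2}, for every $\pi$ and $z$,
\[
V(\pi,z)\ge D(z)+\sum_{t=0}^\infty\alpha^t\,\EE^\pi_z\bigl[\indic{\{t<\tau\}}\theta_{n_t}\bigr]>D(z)+\frac{\alpha\ell}{1-\alpha s}.
\]
The stationary policy $a_t=(n,z_t(\varphi))$ costs exactly $D(z)+\theta_n/(1-\alpha s)$. Letting $n\to\infty$ shows that the last expression in the display is $V^\star(z)$. No policy attains it, so (c) fails.
\end{proof}

\section{Regular Sensors}
\label{s:sensors}

Regularity holds automatically when every observation either has a density or reveals the state. The density case is close in spirit to the absolute continuity of information used by Milgrom and Weber~\cite{MW} in game theory.

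\begin{proposition}
\label{p:dominated}
Let $G$ be a sensor, and let $Y$ be the disjoint union of two possibly empty sets $Y_1$ and $Y_2$. Suppose that there are a $\sigma$-finite measure $\sigma$ on $Y_1$ and measurable maps $q:S\times Y_1\to[0,\infty[$ and $\chi:Y_2\to S$ such that, for every $x\in S$,
\[
G(\dd y|x)=q(x,y)\,\sigma(\dd y)\ \text{ on }Y_1,\qquad G\bigl(\{y\in Y_2\mid\chi(y)\ne x\}\,\big|\,x\bigr)=0.
\]
Then $G$ is $m$-regular for every $m\in\M$.
\end{proposition}

\begin{proof}
For $mG$-a.e.\ $y\in Y_2$ the posterior is $\delta_{\chi(y)}$, so $\Amb\subseteq Y_1$ up to a null set. Let $(g_n)$ be $m$-null with $|g_n|\le1$. Then
\[
|(g_nm)G|(Y_1)=\int_{Y_1}\bigl|m\bigl(g_nq(\cdot,y)\bigr)\bigr|\,\sigma(\dd y).
\]
The integrand is bounded by the $\sigma$-integrable function $m(q(\cdot,y))$, and it tends to $0$ wherever this function is finite. Dominated convergence and~\eqref{e:tv} finish the proof.
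\end{proof}

\begin{example}
Proposition~\ref{p:dominated} covers every sensor with countably many outputs, in particular every quantizer. It covers the output $H(x)+\xi$ for any measurable $H$ and any independent noise $\xi$ with a Lebesgue density. It also covers a link that delivers the exact state with a state-dependent probability, and otherwise delivers a loss symbol or a noisy reading of the preceding type marked as such.

For instance, let $x_{t+1}=\Phi(x_t)+Ba_t+w_t$ on $\R^d$, where $a_t\in\R^p$, $B$ is a matrix, and the $w_t$ are i.i.d.\ with a density. Let $c(x,a)=c_0(x)+|a|^2$. Translation is continuous in $L^1$, so Assumption~\ref{a:key}(ii) holds. Theorem~\ref{t:main} therefore applies with any of these sensors, for arbitrary measurable $\Phi$, $c_0\ge0$ and $K$.
\end{example}

\begin{example}
The marking matters. On $S=Y=[0,1]$ with Lebesgue measure $m$, take the sensor $G(\cdot|x)=\frac12\delta_x+\frac12m$ of~\cite{KY19}. Here $\rho_y=\frac12\delta_y+\frac12m$, so every observation is ambiguous. The Rademacher functions $g_n$ are $m$-null and satisfy $|\rho_y(g_n)|=\frac12$ a.e. Thus $G$ is not $m$-regular, although it becomes regular once the controller is told which of the two alternatives occurred.
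\end{example}

For noise-free sensors there is a complete description.

\begin{proposition}
Let $G(\cdot|x)=\delta_{H(x)}$ for a measurable $H:X\to Y$, and let $m\in\M$. Then $G$ is $m$-regular if and only if the restriction of $mG$ to $\Amb$ is purely atomic.
\end{proposition}

\begin{proof}
In the atomic case, $|(g_nm)G|(\Amb)$ is the sum of $\bigl|\int_{\{H=y\}}g_n\,\dd m\bigr|$ over the atoms $y\in\Amb$. For an $m$-null sequence this tends to $0$ by dominated convergence. Otherwise $mG$ is nonatomic on some $E\subseteq\Amb$ of positive measure. There is then an orthogonal sequence $(r_n)$ in $L^2(mG)$ with $|r_n|=\indic{E}$. The functions $g_n \Let r_n\circ H$ are bounded and orthogonal in $L^2(m)$, hence $m$-null. But $\rho_y(g_n)=r_n(y)$ a.e., so regularity fails.
\end{proof}

\section{A Rolling-Horizon Bound}
\label{s:rh}

Under Assumption~\ref{a:key}, Lemma~\ref{l:invariant} provides for each $N\ge0$ a selector $f_N$ with $v_{N+1}=T_{f_N}v_N$. The policy $f_N^\infty$ solves an $(N+1)$-stage problem from the current belief and applies the first action. The error bound proved in~\cite{CCCL} for perfect observations remains valid, with the weight averaged over the initial law.

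\begin{proposition}
Let Assumption~{\rm\ref{a:key}} hold. Suppose that there are $w:S\to[1,\infty[$ and constants $\overline c,\beta>0$ with $\gamma \Let \alpha\beta<1$ such that
\[
c(x,a)\le\overline c\,w(x),\qquad\int_Sw(x')\,Q(\dd x'|x,a)\le\beta w(x)\qquad\forall(x,a)\in S\times A.
\]
Then for all $N\ge0$ and $z\in Z$,
\[
v_{N+1}(z)\le V^\star(z)\le V(f_N^\infty,z)\le v_{N+1}(z)+\frac{\overline c\,\gamma^{N+1}}{1-\gamma}\,z(w).
\]
\end{proposition}

\begin{proof}
Only the last inequality needs proof. Put $W(z) \Let z(w)$. Then $W[zP_a\otimes G_a]=zP_a(w)\le\beta W(z)$, so $T'(U+rW)\le T'U+\gamma rW$ for $r\ge0$. Since $v_1\le\overline cW$, induction gives $v_{n+1}\le v_n+\overline c\gamma^nW$. Let $r \Let \overline c\gamma^N/(1-\gamma)$ and $U \Let v_N+rW$. Then
\[
T_{f_N}U\le v_{N+1}+\gamma rW\le v_N+(\overline c\gamma^N+\gamma r)W=U.
\]
By Lemma~\ref{l:filter}, $V(f_N^\infty,\cdot)=T_{f_N}V(f_N^\infty,\cdot)\le T_{f_N}U\le v_{N+1}+\gamma rW$.
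\end{proof}

\section{Application}
\label{s:appl}

We now apply Theorem~\ref{t:sharp} to linear outputs. Let $X=\R^d$ and $Y=\R^k$ with $1\le k\le d$, and let $K$ be bounded. Let $G(\cdot|x)$ be the law of
\[
y=Cx+\xi,
\]
where $C$ is a $k\times d$ matrix of rank $k$ and the noise $\xi$ has an arbitrary law $\nu$. Write $\widehat\nu(t) \Let \int e^{\mathrm it\cdot\xi}\,\nu(\dd\xi)$. The observation is \emph{perfect} if $k=d$ and $\nu$ is a point mass.

\begin{proposition}
\label{p:fourier}
Let $\alpha\in\;]0,1[$, and let $\mu$ be a probability measure equivalent to Lebesgue measure, so that the models in Theorem~{\rm\ref{t:sharp}} are those with transition densities. Statements {\rm(a)--(c)} of that theorem hold for the sensor above if and only if $\widehat\nu(t)\to0$ as $|t|\to\infty$ or the observation is perfect.
\end{proposition}

The link between Fourier decay and compactness of convolution operators is classical; see~\cite{DU}. We give a full proof, since the ambiguous set has to be taken into account.

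\begin{proof}
Put $m \Let \mu_S$, and let $p$ be a density of $m$ that is finite and positive on $S$ and zero on $K$. After a linear change of variables we may write $x=(s,s')\in\R^k\times\R^{d-k}$ with $Cx=s$. A perfect observation is clearly regular.

Suppose that $\widehat\nu$ vanishes at infinity, and let $(g_n)$ be $m$-null with $|g_n|\le1$. Fix $j$ and put $E_j \Let \{x\in S\mid|x|\le j,\ p(x)\le j\}$. The image of $g_n\indic{E_j}m$ under $C$ has a density $u_n$. The $u_n$ are uniformly bounded and vanish outside a fixed ball. Their Fourier transforms are uniformly bounded and tend to $0$ pointwise, because $(g_n)$ is $m$-null. For $R>0$,
\[
\int|\widehat u_n\widehat\nu|^2\,\dd t\le\int_{|t|\le R}|\widehat u_n|^2\,\dd t+\sup_{|t|>R}|\widehat\nu(t)|^2\int|\widehat u_n|^2\,\dd t.
\]
Letting $n\to\infty$ and then $R\to\infty$, we see from Plancherel's theorem that $u_n*\nu\to0$ in $L^2$. The functions $|u_n*\nu|$ have a common integrable majorant, so the convergence also holds in $L^1$. Since $u_n*\nu$ is the density of $(g_n\indic{E_j}m)G$, we get $\limsup_n\|(g_nm)G\|\le m(S\smallsetminus E_j)$. Let $j\to\infty$; by~\eqref{e:tv}, $G$ is $m$-regular.

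Conversely, suppose that the observation is not perfect and that $|\widehat\nu(t_n)|\ge\delta>0$ with $|t_n|\to\infty$. For $mG$-a.e.\ $y$, the posterior $\rho_y$ is proportional to the image of $p(y-\xi,s')\,\nu(\dd\xi)\,\dd s'$ under $(\xi,s')\mapsto(y-\xi,s')$. If $k<d$, it has no atoms. If $k=d$, there are disjoint balls $B_1$ and $B_2$ of positive $\nu$-measure. For large $|y|$ the sets $y-B_1$ and $y-B_2$ lie in $S$, and $\rho_y$ charges both. In either case $Y\smallsetminus\Amb$ is contained in a ball $B_0$, up to an $mG$-null set.

Choose a unit ball $E\subseteq S$ with $CE$ so far from $B_0$ that $G(B_0|x)\le\delta/2$ for all $x\in E$. Put $g_n(x) \Let \indic{E}(x)e^{-\mathrm it_n\cdot Cx}$. Its real and imaginary parts are $m$-null by the Riemann--Lebesgue lemma. However,
\[
\int e^{\mathrm it_n\cdot y}\,\bigl((g_nm)G\bigr)(\dd y)=m(E)\,\widehat\nu(t_n),
\]
so $\|(g_nm)G\|\ge\delta m(E)$, while $|(g_nm)G|(Y\smallsetminus\Amb)\le\delta m(E)/2$. Hence $|(g_nm)G|(\Amb)\ge\delta m(E)/2$ for all $n$, and $G$ is not $m$-regular.
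\end{proof}

In particular, the noise-free measurement of some but not all coordinates is not regular. On the other hand, regularity does not require the noise to have a density.

\begin{example}
Let $k=1$ and $\xi=\sum_{i\ge0}\vartheta^i\varepsilon_i$, where the $\varepsilon_i$ are independent fair signs and $0<\vartheta<\frac12$. The law $\nu$ is singular. By the theorem of Erd\H os and Salem~\cite{Sal}, $\widehat\nu$ vanishes at infinity if and only if $1/\vartheta$ is not a Pisot number. (A Pisot number is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disc.) So for $\vartheta=2/5$, every model with transition densities that satisfies Assumption~\ref{a:key}(i) and (ii) has an optimal stationary policy. For $\vartheta=1/3$ and any $\alpha<1$, some strongly Feller model with transition densities, compact actions and bounded continuous cost has no optimal policy.
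\end{example}

\section{Future Work}
\label{s:future}

Theorem~\ref{t:sharp} characterizes the sensors that work for a whole class of transition laws. It does not say that every model with an irregular sensor lacks an optimal policy. Indeed, by~\cite{KSY, FKZ16} a discounted counterexample as in Theorem~\ref{t:sharp} cannot have a transition law that is continuous in total variation. An exact condition on the pair formed by a setwise continuous transition law and a sensor is not given here.

It would also be useful to describe the sensors that are $m$-regular for every $m$ without quantifying over priors; Proposition~\ref{p:dominated} gives only a sufficient condition. Finally, an implementation of the policies of~\secref{s:rh} requires finite approximations of the belief, and we have no error bounds for these in the absence of continuity in the state.

\end{document}
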